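# Lipschitz Parametrization of Approximate Solution Sets of Multistage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider linear multistage stochastic programs with fixed technology matrices, relatively complete recourse and locally bounded level sets. Heitsch and Römisch proved that their ε-approximate solution sets are Lipschitz in the Pompeiu–Hausdorff distance, with constant $L/\varepsilon$. Under the same hypotheses we construct retractions onto these sets that are jointly Lipschitz in the input and the argument, with a constant of the same order. For inputs in $L_r$ and decisions in $L_{r'}$, the estimate holds in $L_{\min\{r,r'\}}$. For random costs and $1<r<2$, this exponent cannot be raised in general. For bicausally coupled inputs we obtain Lipschitz ε-optimal policies with no filtration term. Random technology matrices are covered when inputs and level sets are uniformly bounded.

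## 1 Introduction

A multistage stochastic program describes decisions that are taken while a random process is being observed. In applications the process is estimated and then replaced by a scenario tree. One would like the resulting policy to react moderately to both steps.

Let the input $\xi=\{\xi_t\}_{t=1}^T$ be an $\mathbb R^d$-valued process on $(\Omega,\mathcal F,\mathbb P)$ with deterministic $\xi_1$, and let $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$. We study

$$
\min\left\{\mathbb E\Big[\sum_{t=1}^T\langle b_t(\xi_t),x_t\rangle\Big]\;\middle|\;
\begin{array}{l}x_t\in X_t\text{ is }\mathcal F_t\text{-measurable},\ t=1,\dots,T,\\ A_{1,0}x_1=h_1(\xi_1),\\ A_{t,0}x_t+A_{t,1}(\xi_t)x_{t-1}=h_t(\xi_t),\ t=2,\dots,T\end{array}\right\}.\tag{1}
$$

Here $X_t\subseteq\mathbb R^{m_t}$ are polyhedral cones and $b_t,h_t,A_{t,1}$ are affine. Inputs belong to $L_r$ and decisions to $L_{r'}$. Let $S_\varepsilon(\xi)$ be the set of ε-optimal policies. For fixed technology matrices, under the conditions recalled in Section 2.1 and assuming that solutions exist, Heitsch and Römisch (2011, Theorem 7.4) proved the local estimate

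$$
d_\infty\big(S_\varepsilon(\xi),S_\varepsilon(\tilde\xi)\big)\le\frac L\varepsilon\big(\|\xi-\tilde\xi\|_r+D_{\rm f}^*(\xi,\tilde\xi)\big),\tag{2}
$$

where $d_\infty$ is the Pompeiu–Hausdorff distance in $L_{r'}$ and $D_{\rm f}^*$ is a filtration distance.

Related stability results rest on (i) filtration distances (Heitsch et al. 2006), (ii) continuity of conditional distributions (Küchler 2008; Yang et al. 2025), and (iii) the nested or adapted Wasserstein distance (Pflug and Pichler 2012, 2026; Backhoff-Veraguas et al. 2020). They mainly bound optimal values or distances between solution sets.

A bound such as (2) does not provide a rule that assigns an ε-optimal policy to every input in a Lipschitz way. In finite dimensions the Steiner point gives such a rule, and even a Lipschitz parametrization of the sets (Aubin and Frankowska 1990, Chapter 9). However, its constant grows with the dimension, hence with the size of the tree, and no such selector exists in infinite dimensions (Przesławski and Yost 1989). Selecting stage by stage multiplies the Lipschitz constants, so the direct estimate is of order $\varepsilon^{-T}$.

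In this paper we strengthen (2) to a parametrization. Under the same conditions, Theorem 8 provides retractions $R_\varepsilon(\xi,\cdot)$ of one fixed ball onto $S_\varepsilon(\xi)$ such that

$$
\|R_\varepsilon(\xi,u)-R_\varepsilon(\tilde\xi,\tilde u)\|_{\min\{r,r'\}}\le\frac L\varepsilon\big(\|\xi-\tilde\xi\|_r+D_{\rm f}^*(\xi,\tilde\xi)+\|u-\tilde u\|_{r'}\big).
$$

Thus a Lipschitz selection passes through every ε-optimal policy. The theorem contains (2) and does not require solutions to exist. For bicausal pairs of inputs, the policy $R_\varepsilon(\cdot,0)$ satisfies the estimate without $D_{\rm f}^*$. Theorem 9 treats random technology matrices, which (2) excludes, for uniformly bounded inputs and level sets.

For $r=r'=2$, standard quadratic regularization supplies the required selection. The new part is the construction outside Hilbert space. We randomize every stage by a Gibbs distribution and average only at the end, so that the errors of the stages add. Gibbs randomization is a known stabilizing device in differential privacy (McSherry and Talwar 2007) and in relaxed feedback control (Reisinger and Zhang 2021). We know of no earlier Lipschitz parametrization of the policy sets of (1).

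Section 2 contains the construction and the main results. Section 3 applies them to scenario trees. Section 4 shows that, for random costs, neither the order $1/\varepsilon$ nor (when $1<r<2$) the exponent can be improved.

## 2 Stable Parametrization of Approximate Solutions

### 2.1 Notation and Conditions

Norms $|\cdot|$ on $\mathbb R^n$ are Euclidean, $\|x\|_q$ is the $L_q$-norm of $|x|$, and $q^*$ is the exponent conjugate to $q$. We put $X=X_1\times\dots\times X_T\subseteq\mathbb R^m$, write the equations in (1) as $Ax=h$, and write the objective as $F(\xi,x)=\mathbb E\langle b,x\rangle$. Let $E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$ and $\Pi x=(E_tx_t)_{t=1}^T$.

We denote by $\mathcal N(\xi)$ the space of nonanticipative elements of $L_{r'}$, by $\mathbb B$ the unit ball of $L_{r'}$, and by $v(\xi)$ the optimal value. Then $S_\varepsilon(\xi)$ consists of the feasible $x\in\mathcal N(\xi)$ with $F(\xi,x)\le v(\xi)+\varepsilon$. A tilde marks objects belonging to a second input $\tilde\xi$.

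Estimate (2) concerns three cases, in all of which $A$ is constant:

- **(R)** $b$ is constant and $r'=r\in[1,\infty)$;
- **(C)** $h$ is constant, $r\in(1,\infty]$ and $r'=r^*$;
- **(CR)** $b$ and $h$ may both be random, and $r=r'=2$.

Its hypotheses are as follows.

**(A1)** $\mathcal U$ is the set of all inputs with $\|\xi-\bar\xi\|_r\le\delta$, for some input $\bar\xi\in L_r$ and some $\delta>0$.

**(A2)** For $\xi\in\mathcal U$, the first-stage feasible set is nonempty and bounded. If nonanticipative $x_1,\dots,x_{t-1}$ satisfy their constraints, the feasible set for $x_t$ is almost surely nonempty.

**(A3)** There are $\alpha,\rho>0$ such that $v(\xi)$ is finite and $S_\alpha(\xi)\subseteq\rho\mathbb B$ for all $\xi\in\mathcal U$.

The filtration distance is $D_{\rm f}^*=D_{r'}$, where

$$
D_q(\xi,\tilde\xi)=\sup_{\|x\|_q\le1}\sum_{t=2}^T\|E_tx_t-\tilde E_tx_t\|_q .
$$

It bounds the norms of $E_t-\tilde E_t$ and $\Pi-\tilde\Pi$ as operators on $L_q$.

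Put $\mathcal G_t=\mathcal F_t\vee\tilde{\mathcal F}_t$. The pair $(\xi,\tilde\xi)$ is *bicausal* if

$$
\mathbb E[Y|\mathcal G_t]=E_tY,\qquad \mathbb E[\tilde Y|\mathcal G_t]=\tilde E_t\tilde Y
$$

for all $t$ and all integrable $\mathcal F_T$-measurable $Y$ and $\tilde{\mathcal F}_T$-measurable $\tilde Y$. The nested distance of two laws is the infimum of $\|\xi-\tilde\xi\|_r$ over their bicausal couplings. We abbreviate

$$
D=\begin{cases}0&\text{if the pair is bicausal},\\ D_{\rm f}^*(\xi,\tilde\xi)&\text{otherwise},\end{cases}\qquad \Delta=\|\xi-\tilde\xi\|_r+D,\qquad p=\min\{r,r'\}.
$$

Up to and including Theorem 8, we assume (A1)–(A3) in one of the three cases and take $\xi,\tilde\xi\in\mathcal U$. Constants $C$ may depend on the model, $r$, $\mathcal U$, $\alpha$ and $\rho$, but not on the particular inputs or on tolerances. In each case,

$$
\|b\|_{(r')^*}+\|h\|_{r'}\le C,\qquad \|b-\tilde b\|_{(r')^*}+\|h-\tilde h\|_{r'}\le C\|\xi-\tilde\xi\|_r.\tag{3}
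$$

### 2.2 Feasibility, Optimal Values and Filtrations

We measure infeasibility by

$$
\phi(y,k)=\big(|Ay-k|^2+\operatorname{dist}(y,X)^2\big)^{1/2},
$$

which is convex, positively homogeneous and Lipschitz in $(y,k)$. For $y\in\mathcal N(\xi)$, define $x=P_\xi y$ recursively: $x_t$ is the Euclidean projection of $y_t$ onto the stage-$t$ feasible set determined by $x_{t-1}$ and $\xi_t$. This is possible by (A2). The next two lemmas follow the approach of Heitsch et al. (2006).

**Lemma 1** *The policy $P_\xi y$ is feasible, and there is a constant $C_0$ such that, almost surely,*

$$
|P_\xi y-y|\le C_0\phi(y,h),\qquad |P_\xi y-P_{\tilde\xi}\tilde y|\le C_0\big(|y-\tilde y|+|h-\tilde h|+|A-\tilde A|\,|P_\xi y|\big).
$$

*This requires only (A2) and a uniform bound on the matrices $A$.*

*Proof* Let $\operatorname{pr}_t(y,k)$ be the projection of $y$ onto $\{x\in X_t:A_{t,0}x=k\}$. The projection onto a nonempty polyhedron with fixed constraint matrix is jointly Lipschitz in the point and the right-hand side (Yen 1995). So $\operatorname{pr}_t$ is Lipschitz on $\mathbb R^{m_t}\times A_{t,0}X_t$. If $y'$ is the projection of $y$ onto $X_t$, then $\operatorname{pr}_t(y',A_{t,0}y')=y'$. Hence

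$$
|\operatorname{pr}_t(y,k)-y|\le C\big(\operatorname{dist}(y,X_t)+|A_{t,0}y-k|\big).
$$

Since $x_t=\operatorname{pr}_t(y_t,h_t-A_{t,1}x_{t-1})$, measurability and both estimates follow by induction on $t$. □

In particular, every $y\in\mathcal N(\xi)$ satisfies

$$
v(\xi)\le F(\xi,P_\xi y)\le\mathbb E\big[\langle b,y\rangle+C_0|b|\,\phi(y,h)\big].\tag{4}
$$

**Lemma 2** *We have $|v(\xi)-v(\tilde\xi)|\le C\Delta$.*

*Proof* Let $0<\eta\le\alpha$, $x\in S_\eta(\xi)$ and $y=\tilde\Pi x$. Then $y\in X$ and

$$
(Ay-\tilde h)_t=\tilde E_t(h_t-\tilde h_t)-A_{t,1}(\tilde E_t-\tilde E_{t-1})x_{t-1},
$$

with no last term for $t=1$. The variable $(\tilde E_t-\tilde E_{t-1})x_{t-1}=\tilde E_t(E_{t-1}-\tilde E_{t-1})x_{t-1}$ has $L_{r'}$-norm at most $\rho D_{\rm f}^*$. It vanishes for a bicausal pair, because $\mathcal F_{t-1}$ and $\tilde{\mathcal F}_T$ are then conditionally independent given $\tilde{\mathcal F}_{t-1}$. Thus $\|\phi(y,\tilde h)\|_{r'}\le C\Delta$.

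As $\mathbb E\langle\tilde b,y\rangle=\mathbb E\langle\tilde b,x\rangle$, (3) and (4) give $v(\tilde\xi)\le v(\xi)+\eta+C\Delta$. Let $\eta\to0$ and exchange the inputs. □

We shall apply the filtration distance to random cost-to-go functions in the maximum norm. The following lemma permits this. For related scalar inequalities see Rogge (1974) and Landers and Rogge (1986).

**Lemma 3** *Let $\mathcal A,\mathcal B$ be sub-σ-fields, let $q\in[1,\infty]$, and let $\theta$ be the norm of the difference $E_{\mathcal A}-E_{\mathcal B}$ of their conditional expectations on real $L_q$.*

*(a) If $q\in\{1,\infty\}$ and $\theta<1/2$, then $\mathcal A=\mathcal B$ up to null sets.*

*(b) For every separable Banach space $Z$ and every $Y\in L_q(\Omega;Z)$, we have $\|E_{\mathcal A}Y-E_{\mathcal B}Y\|_q\le8\theta\|Y\|_q$.*

*(c) If $1<q<\infty$, $\mathcal B$ is countably generated and $W\ge0$ is integrable, then*

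$$
\mathbb P\big(\mathbb E[W|\mathcal A\vee\mathcal B]>2E_{\mathcal A}W\big)\le\min\{(2\theta)^q,(2\theta)^{q^*}\}.
$$

*Proof* By duality, $\theta$ is also the norm on $L_{q^*}$. For $B\in\mathcal B$ put $\pi_B=E_{\mathcal A}1_B$.

In (a), $|1_B-\pi_B|<1/2$, so $B=\{\pi_B>1/2\}$ almost surely. Symmetry proves (a). Part (b) for $q\in\{1,\infty\}$ follows, since the operator in (b) always has norm at most 2.

Let $1<q<\infty$. We have

$$
\theta^q\mathbb P(B)\ge\mathbb E|1_B-\pi_B|^q=\mathbb E\big[\pi_B(1-\pi_B)\big((1-\pi_B)^{q-1}+\pi_B^{q-1}\big)\big].
$$

The inner sum is at least $2^{1-q}$, and therefore

$$
\mathbb E[\pi_B(1-\pi_B)]\le\tfrac12(2\theta)^q\,\mathbb P(B).\tag{5}
$$

Let $(B_i)$ be a finite partition in $\mathcal B$, $\pi_i=\pi_{B_i}$ and $Y=\sum_iz_i1_{B_i}$. Jensen's inequality and (5) give

$$
\mathbb E\|Y-E_{\mathcal A}Y\|^q\le\sum_{i\ne j}\mathbb E[\pi_i\pi_j]\,\|z_i-z_j\|^q\le2^q\sum_i\|z_i\|^q\,\mathbb E[\pi_i(1-\pi_i)]\le(4\theta)^q\,\mathbb E\|Y\|^q .
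$$

By density, $(I-E_{\mathcal A})E_{\mathcal B}$ has norm at most $4\theta$ on $L_q(\Omega;Z)$. The same holds with the σ-fields exchanged, and with $q^*$ in place of $q$. Now

$$
E_{\mathcal A}-E_{\mathcal B}=(I-E_{\mathcal B})E_{\mathcal A}-E_{\mathcal B}(I-E_{\mathcal A}).
$$

It suffices to prove (b) for simple $Y$, hence for finite-dimensional $Z$. The adjoint of the last operator is then $(I-E_{\mathcal A})E_{\mathcal B}$ on $L_{q^*}(\Omega;Z^*)$. This proves (b).

For (c), let $\mathcal H$ be generated by $\mathcal A$ and the partition $(B_i)$. On $B_i$ we have $\pi_i\,\mathbb E[W|\mathcal H]=E_{\mathcal A}[W1_{B_i}]\le E_{\mathcal A}W$. Consequently,

$$
\mathbb P\big(\mathbb E[W|\mathcal H]>2E_{\mathcal A}W\big)\le\sum_i\mathbb P\big(B_i\cap\{\pi_i<\tfrac12\}\big)\le2\sum_i\mathbb E[\pi_i(1-\pi_i)]\le(2\theta)^q.
$$

Take refining partitions that generate $\mathcal B$, and apply martingale convergence and Fatou's lemma. The argument also applies to $q^*$. □

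The exponent $p$ equals $r'$ or its conjugate. So Lemma 3(b), or conditioning on $\mathcal G_t$ in the bicausal case, yields

$$
\|E_tY-\tilde E_t\tilde Y\|_p\le\|Y-\tilde Y\|_p+8D\|\tilde Y\|_p\tag{6}
$$

for $\mathcal F_T$-measurable $Y$ and $\tilde{\mathcal F}_T$-measurable $\tilde Y$ in $L_p(\Omega;Z)$.

### 2.3 Averaged Gibbs Policies

Let $K_t$ be the closed unit ball of $\mathbb R^{m_t}$ and $K=K_1\times\dots\times K_T$. For continuous functions, $|\cdot|$ denotes the maximum norm. Given a continuous convex function $Q$ on $K_t$ and $\tau>0$, let $\Gamma(Q,\tau)$ be the probability density on $K_t$ proportional to $e^{-Q/\tau}$. The first estimate below is known (Kalai and Vempala 2006; de Klerk and Laurent 2018).

**Lemma 4** *For continuous convex $Q,\tilde Q$ on $K_t$ and $\tau,\tilde\tau>0$,*

$$
\int Q\,\Gamma(Q,\tau)\le\min Q+m_t\tau,\qquad \int|\Gamma(Q,\tau)-\Gamma(\tilde Q,\tilde\tau)|\le\frac{2|Q-\tilde Q|+4m_t|\tau-\tilde\tau|}{\tau}.
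$$

*Proof* We may assume $\min Q=0$ for the first estimate. Put $J(\lambda)=\int e^{-\lambda Q}$. For $\lambda'\ge\lambda>0$, contract $K_t$ towards a minimizer by the factor $\lambda/\lambda'$. Convexity gives $J(\lambda')\ge(\lambda/\lambda')^{m_t}J(\lambda)$. Hence $-J'(\lambda)/J(\lambda)\le m_t/\lambda$, which is the claim for $\lambda=1/\tau$.

Densities $\Gamma_\lambda\propto e^{-Q_0-\lambda Q_1}$ satisfy $\int|\partial_\lambda\Gamma_\lambda|\le2\int|Q_1(z)|\,\Gamma_\lambda(z)\,dz$. Changing $Q$ to $\tilde Q$ at temperature $\tau$ therefore costs at most $2|Q-\tilde Q|/\tau$. Next take $Q_0=0$ and $Q_1=\tilde Q-\min\tilde Q$. By the first estimate, changing the temperature costs at most

$$
\min\{2,\,2m_t|\log(\tilde\tau/\tau)|\}\le4m_t|\tau-\tilde\tau|/\tau.\qquad\square
$$

Let $f\in L_p(\Omega;C(K))$ be $\mathcal F_T$-measurable, with convex functions as values. Define backwards

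$$
Q_T=f,\qquad V_t(z_1,\dots,z_{t-1})=\min_{z_t\in K_t}Q_t(z_1,\dots,z_t),\qquad Q_{t-1}=E_{t-1}V_t,
$$

using Bochner conditional expectations. These functions are continuous and convex, and $V_1$ is a number. Given integrable $\mathcal F_t$-measurable temperatures $\tau_t>0$, let $\mu$ be the random probability measure on $K$ with density

$$
\prod_{t=1}^T\Gamma\big(Q_t(z_1,\dots,z_{t-1},\cdot),\tau_t\big)(z_t).
$$

We call $a=\int z\,\mu(dz)$ the *averaged Gibbs policy*.

**Proposition 5** *The policy $a$ is nonanticipative and $K$-valued. With the infimum taken over all such policies $z$,*

$$
V_1\le\inf_z\mathbb Ef(z)\le\mathbb Ef(a)\le V_1+\sum_tm_t\,\mathbb E\tau_t.\tag{7}
$$

*If $\tilde a$ is built in the same way from $(\tilde\xi,\tilde f,\tilde\tau)$, then*

$$
|a-\tilde a|\le C\sum_t\min\Big\{1,\frac{|Q_t-\tilde Q_t|+|\tau_t-\tilde\tau_t|}{\tau_t}\Big\}\quad\text{almost surely},\tag{8}
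$$

$$
\max\Big\{|V_1-\tilde V_1|,\ \max_t\|Q_t-\tilde Q_t\|_p\Big\}\le\|f-\tilde f\|_p+8TD\|\tilde f\|_p.\tag{9}
$$

*Proof* The marginal of $\mu$ in $(z_1,\dots,z_t)$ is $\mathcal F_t$-measurable, so $a$ is nonanticipative. For every $\mathcal F_{t-1}$-measurable random probability measure $\nu$,

$$
\mathbb E\int V_t\,d\nu=\mathbb E\int Q_{t-1}\,d\nu,
$$

as one sees by approximating $V_t$ by simple functions. Using point masses and $Q_t\ge V_t$ gives the first inequality in (7). Using the marginals of $\mu$ and Lemma 4 gives

$$
\mathbb E\int Q_t\,d\mu\le\mathbb E\int Q_{t-1}\,d\mu+m_t\,\mathbb E\tau_t,
$$

where $Q_0=V_1$. Sum over $t$ and use $f(a)\le\int f\,d\mu$ to complete (7).

To pass from $\mu$ to $\tilde\mu$, replace the $T$ factors one at a time. Each replacement changes the joint density in $L_1(K)$ by at most the supremum, over $(z_1,\dots,z_{t-1})$, of the $L_1(K_t)$-distance of the two factors. Since $K$ is bounded, Lemma 4 gives (8).

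Finally, minimization is nonexpansive in the maximum norm and $\|\tilde V_t\|_p\le\|\tilde f\|_p$. Thus (9) follows from (6) by backward induction. □

### 2.4 Lipschitz Selections

To use Proposition 5 we need pointwise bounds on the decisions, whereas (A3) only bounds their norms. Suppose that $|b|\le\beta$ almost surely for all inputs in $\mathcal U$, and put

$$
g(y,k)=\langle b,y\rangle+(\beta+1)C_0\,\phi(y,k).
$$

**Lemma 6** *If the costs are bounded in this way, there is $C_1\ge1$ with the following property. For a random right-hand side $k\in L_{r'}$, define recursively*

$$
\kappa_t=C_1\Big(\sum_{j<t}\kappa_j+E_t|k|\Big).
$$

*Then for each $y\in\mathcal N(\xi)$ there is $y'\in\mathcal N(\xi)$ with $|y_t'|\le\kappa_t$ for all $t$ and $\mathbb Eg(y',k)\le\mathbb Eg(y,k)$.*

*Proof* Let $x$ be feasible, $\gamma=F(\xi,x)-v(\xi)$, and $x^0\in S_{\alpha/2}(\xi)$. If $\gamma>\alpha$, then $x^0+\frac{\alpha}{2\gamma}(x-x^0)\in S_\alpha(\xi)$. By (A3), we get $\|x\|_1\le\rho+4\rho\gamma/\alpha$ for every value of $\gamma$.

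Put $c=\min\{1,\alpha/(4\rho)\}$ and take $x=P_\xi y$. Lemma 1 gives

$$
\mathbb Eg(y,h)\ge F(\xi,x)+\|x-y\|_1\ge v(\xi)-c\rho+c\|y\|_1 .
$$

Replacing $y$ by $\lambda y$, dividing by $\lambda$ and letting $\lambda\to\infty$, we obtain

$$
\mathbb Eg(y,0)\ge c\|y\|_1\qquad\text{for all }y\in\mathcal N(\xi).\tag{10}
$$

Let $\Lambda\ge1$ be a common Lipschitz constant of the functions $g$, and set $C_1=2\Lambda/c$. Let $\Omega_t\in\mathcal F_t$ be the event that $t$ is the first index with $|y_t|>\kappa_t$. On $\Omega_t$, obtain $y'$ from $y$ by setting the components $t,\dots,T$ to zero. Outside these events put $y'=y$. On $\Omega_t$,

$$
g(y,k)-g(y',k)\ge g(y-y',0)-2\Lambda\Big(\sum_{j<t}\kappa_j+|k|\Big).
$$

The process $(y-y')1_{\Omega_t}$ is nonanticipative, so (10) gives $\mathbb E[g(y-y',0)1_{\Omega_t}]\ge c\,\mathbb E[\kappa_t1_{\Omega_t}]$. By the definition of $\kappa_t$, the right-hand side of the last display has nonnegative integral over $\Omega_t$. Sum over $t$. □

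**Proposition 7** *There are constants $C_2\ge1$ and $C$ such that, for each $\eta\in(0,1]$, there is a map $s$ on $\mathcal U$ with*

$$
s(\xi)\in S_{C_2\eta}(\xi),\qquad\|s(\xi)-s(\tilde\xi)\|_p\le C\Delta/\eta .
$$

*Proof* In each case we construct $y\in\mathcal N(\xi)$ from $\xi$ alone and put $s(\xi)=P_\xi y$. By Lemma 1 and (3), it suffices to show

$$
F(\xi,P_\xi y)\le v(\xi)+C\eta,\qquad\|y-\tilde y\|_p\le C\Delta/\eta.\tag{11}
$$

*Case (R).* Here $p=r=r'$. Let $M=\eta^{-1/(p-1)}$ if $p>1$, and $M=\infty$ if $p=1$. Let $k$ be the projection of $h$ onto the Euclidean ball of radius $M$. Then

$$
\|h-k\|_1\le\eta\,\mathbb E|h|^p\le C\eta,\qquad|k-\tilde k|\le|h-\tilde h|.
$$

Take $\kappa_t$ from Lemma 6 and define

$$
\kappa=1+\sum_t\kappa_t,\qquad\sigma_t=(E_t\kappa^p)^{1/p},\qquad\tau_t=\eta\sigma_t,\qquad f(z)=g\big((\kappa_tz_t)_t,k\big).
$$

We have $\kappa\le CM$, $\kappa^{p-1}\le C/\eta$ and $\|\sigma_t\|_p=\|\kappa\|_p\le C$. Let $a$ be the averaged Gibbs policy and put $y_t=\kappa_ta_t$.

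Lemma 6, applied to feasible policies, gives $\inf_z\mathbb Ef(z)\le v(\xi)+C\eta$. Hence, by (4) and (7),

$$
F(\xi,P_\xi y)\le\mathbb Eg(y,h)\le\mathbb Ef(a)+C\eta\le v(\xi)+C\eta .
$$

We turn to the second part of (11). By (6), $\|\kappa_t-\tilde\kappa_t\|_p\le C\Delta$. Thus $\|f-\tilde f\|_p\le C\Delta$. Since $\|\tilde f\|_p\le C$, (9) gives $\|Q_t-\tilde Q_t\|_p\le C\Delta$.

The function $x\mapsto x^{1/p}$ is nonexpansive on $[1,\infty)$. Together with the conditional Minkowski inequality, this yields

$$
\|\sigma_t-\tilde\sigma_t\|_p\le\|\kappa-\tilde\kappa\|_p+\|(E_t-\tilde E_t)\tilde\kappa^p\|_p\le C\Delta+CD_{\rm f}^*/\eta,
$$

because $\|\tilde\kappa^p\|_p\le C/\eta$. For a bicausal pair the last term can be omitted, since $\sigma_t$ and $\tilde\sigma_t$ are then both conditional $L_p$-norms given $\mathcal G_t$. So the $\mathcal G_t$-measurable variable

$$
Y_t=|Q_t-\tilde Q_t|/\eta+|\sigma_t-\tilde\sigma_t|
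$$

satisfies $\|Y_t\|_p\le C\Delta/\eta$. By (8),

$$
|y-\tilde y|\le\sum_t|\kappa_t-\tilde\kappa_t|+C\sum_t\kappa\min\{1,Y_t/\sigma_t\}.
$$

Let $N_t=\{\mathbb E[\kappa^p|\mathcal G_t]>2\sigma_t^p\}$. Conditioning on $\mathcal G_t$ shows that

$$
\mathbb E\big[(\kappa Y_t/\sigma_t)^p\,1_{\Omega\setminus N_t}\big]\le2\,\mathbb EY_t^p .
$$

It remains to prove $\|\kappa1_{N_t}\|_p\le CD/\eta$. For a bicausal pair, $N_t$ is a null set. For other pairs we use Lemma 3.

- If $p=1$, then $N_t$ is null when $D<1/2$, and the bound is trivial when $D\ge1/2$.
- If $p\ge2$, then $\|\kappa1_{N_t}\|_p\le CM\,\mathbb P(N_t)^{1/p}\le CMD\le CD/\eta$.
- If $1<p<2$, then
$$\|\kappa1_{N_t}\|_p\le\|\kappa\|_p^{2-p}\,\|\kappa1_{N_t}\|_p^{p-1}\le C\big(M(2D)^{p^*/p}\big)^{p-1}\le CD/\eta .$$

*Case (C).* We claim that there is $\rho_0$, independent of $\xi$, such that

$$
f(z)=\langle b,\rho_0z\rangle+C_0|b|\,\phi(\rho_0z,h)\tag{12}
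$$

satisfies $\inf_z\mathbb Ef(z)\le v(\xi)$.

If $r=\infty$, or if the positive probabilities of events are bounded away from zero, the costs are uniformly bounded on $\mathcal U$. The claim then follows from Lemma 6 with the constant vector $k=h$.

Otherwise $r'>1$, and we show that the polyhedron $\{x\in X:Ax=h\}$ is bounded, which also proves the claim. Suppose it has a recession direction $e\ne0$. By (A2), $e_1=0$. Choose $\xi^0\in\mathbb R^d$ with $\mathbb P(\bar\xi_2=\xi^0)=0$. On an event $\Omega'$ of small probability $\pi>0$, replace each of $\bar\xi_2,\dots,\bar\xi_T$ by $\xi^0$. The resulting input $\xi$ belongs to $\mathcal U$, and $\Omega'\in\mathcal F_2$ up to a null set. For $x\in S_{\alpha/2}(\xi)$ and a constant $c>0$ independent of $\pi$,

$$
x+c\,\pi^{-1}e\,1_{\Omega'}\in S_\alpha(\xi).
$$

By (A3), $c|e|\pi^{1/r'-1}\le2\rho$. This is false for small $\pi$, and the claim is proved.

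Now apply Proposition 5 to (12) with $\tau_t=\eta$, and put $y=\rho_0a$. The first part of (11) follows from (4) and (7). The second follows from (8) and (9), because $|\tilde f|\le C|\tilde b|$, $|f-\tilde f|\le C|b-\tilde b|$ and $p\le r$.

*Case (CR).* Let $y$ minimize the strongly convex functional

$$
\mathbb E\Big[\langle b,y\rangle+\frac\eta2|y|^2+\frac1{2\eta}\phi(y,h)^2\Big]
$$

over $\mathcal N(\xi)$. By (A3), the minimum is at most $v(\xi)+\eta\rho^2/2$. With $\nu=\|\phi(y,h)\|_2$, (4) gives

$$
\big(F(\xi,P_\xi y)-v(\xi)\big)+\frac\eta2\|y\|_2^2+\frac{\nu^2}{2\eta}\le\frac{\eta\rho^2}2+C\nu .
$$

The terms on the left are nonnegative. So $\nu\le C\eta$, $\|y\|_2\le C$, and the first part of (11) holds.

Put $By=(Ay,y)$, let $\mathrm{pr}$ be the projection onto $\{0\}\times X$, and set $z=\eta^{-1}(I-\mathrm{pr})(By-(h,0))$. The gradient of the functional at $y$ is $G=b+\eta y+B^\top z$. It satisfies $\Pi G=0$ and $\|G\|_2\le C$. Let $e^2=\|y-\tilde y\|_2^2+\|z-\tilde z\|_2^2$. Since $I-\mathrm{pr}$ is firmly nonexpansive,

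$$
\eta e^2\le\mathbb E\langle G-\tilde G,y-\tilde y\rangle+\big(\|b-\tilde b\|_2+\|h-\tilde h\|_2\big)e .
$$

For a bicausal pair the expectation vanishes, as $\mathbb E[G_t-\tilde G_t|\mathcal G_t]=0$. For other pairs,

$$
\Pi(G-\tilde G)=(\tilde\Pi-\Pi)\tilde G,\qquad(I-\Pi)(y-\tilde y)=(\Pi-\tilde\Pi)\tilde y
$$

both have norm at most $CD$, while $\|G-\tilde G\|_2\le C(\Delta+e)$. Splitting the expectation along the orthogonal projection $\Pi$ gives $\eta e^2\le C\Delta(e+\Delta)$. Hence $e\le C\Delta/\eta$. □

### 2.5 The Main Results

We now pass from one stable policy to the whole set $S_\varepsilon(\xi)$. The contraction towards a better point used below is the device of Attouch and Wets (1993), on which (2) also rests.

**Theorem 8** *Let (A1)–(A3) hold in one of the cases (R), (C), (CR), and let $p=\min\{r,r'\}$. There is $L>0$ such that, for every $0<\varepsilon\le\min\{1,\alpha\}$, there is a map $R_\varepsilon:\mathcal U\times\rho\mathbb B\to L_{r'}$ with the following properties, for all $\xi,\tilde\xi\in\mathcal U$ and $u,\tilde u\in\rho\mathbb B$.*

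*(i) $R_\varepsilon(\xi,u)\in S_\varepsilon(\xi)$, and $R_\varepsilon(\xi,u)=u$ if $u\in S_\varepsilon(\xi)$.*

*(ii) We have*

$$
\|R_\varepsilon(\xi,u)-R_\varepsilon(\tilde\xi,\tilde u)\|_p\le\frac L\varepsilon\big(\|\xi-\tilde\xi\|_r+D_{\rm f}^*(\xi,\tilde\xi)+\|u-\tilde u\|_{r'}\big).
$$

*(iii) If $(\xi,\tilde\xi)$ is bicausal, then*

$$
\|R_\varepsilon(\xi,u)-R_\varepsilon(\tilde\xi,\tilde u)\|_p\le\frac L\varepsilon\big(\|\xi-\tilde\xi\|_r+\|\Pi u-\tilde\Pi\tilde u\|_{r'}\big).
$$

*If $u\in S_\varepsilon(\xi)$, both estimates hold with $\|\cdot\|_{r'}$ on the left. In particular, (2) holds.*

*Proof* Proposition 7 with $\eta=\varepsilon/(2C_2)$ gives $s=s(\xi)\in S_{\varepsilon/2}(\xi)$. Define

$$
w=P_\xi\Pi u,\qquad\gamma=F(\xi,w)-v(\xi),\qquad\lambda=\frac{\varepsilon}{\max\{\varepsilon,2\gamma-\varepsilon\}},\qquad R_\varepsilon(\xi,u)=(1-\lambda)s+\lambda w .
$$

This policy is feasible, and its optimality gap is at most $\varepsilon/2+\lambda(\gamma-\varepsilon/2)\le\varepsilon$. If $u\in S_\varepsilon(\xi)$, then $w=u$ and $\lambda=1$. This proves (i).

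Put $\Delta'=\Delta+\|\Pi u-\tilde\Pi\tilde u\|_{r'}$. By Lemmas 1 and 2, (3) and (A3),

$$
\|w-\tilde w\|_{r'}+|\gamma-\tilde\gamma|\le C\Delta',\qquad\|\tilde w-\tilde s\|_{r'}\le C.
$$

As a function of $\gamma$, the weight $\lambda$ has Lipschitz constant $2/\varepsilon$. Moreover,

$$
R_\varepsilon(\xi,u)-R_\varepsilon(\tilde\xi,\tilde u)=(1-\lambda)(s-\tilde s)+\lambda(w-\tilde w)+(\lambda-\tilde\lambda)(\tilde w-\tilde s).
$$

The last two terms have $L_{r'}$-norm at most $C\Delta'/\varepsilon$. The first has $L_p$-norm at most $C\Delta/\varepsilon$, and it vanishes if $u\in S_\varepsilon(\xi)$. This proves (iii). It also proves (ii), because

$$
\|\Pi u-\tilde\Pi\tilde u\|_{r'}\le T\|u-\tilde u\|_{r'}+\rho D_{\rm f}^*(\xi,\tilde\xi).
$$

For (2), take $\tilde u=u\in S_\varepsilon(\xi)$ and then exchange the inputs. □

Proposition 5 uses only convexity. It therefore also reaches random technology matrices.

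**Theorem 9** *Let costs, right-hand sides and technology matrices all be allowed to be random. Let $\mathcal U$ be any set of inputs that is bounded in $L_\infty$ and satisfies (A2) and (A3) with $r'=\infty$. Then there are $L>0$ and maps $R_\varepsilon$ on $\mathcal U\times\rho\mathbb B$, for $0<\varepsilon\le\min\{1,\alpha\}$, with property (i) of Theorem 8. They satisfy (ii) and (iii) for all $p\in[1,\infty]$ simultaneously, with every norm taken in $L_p$ and with $D_p$ in place of $D_{\rm f}^*$.*

*Proof* Define $D$ and $\Delta$ using $D_p$ and $\|\cdot\|_p$. Lemma 1, (6) and Proposition 5 remain valid, with constants independent of $p$. Take $f$ from (12) with $\rho_0=\rho$, where $\phi$ now contains $A(\xi)$. Then $|f|\le C$ and $|f-\tilde f|\le C|\xi-\tilde\xi|$.

By (A3) and (4), $\inf_z\mathbb Ef(z)=v(\xi)$. Letting the temperatures tend to zero in (7) shows that $v(\xi)=V_1$. So (9) gives the conclusion of Lemma 2.

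With $\tau_t=\eta$ and $s(\xi)=P_\xi(\rho a)$, Lemma 1, (4) and (7)–(9) give the conclusion of Proposition 7. The construction does not depend on $p$, and all policies involved are uniformly bounded. The proof of Theorem 8 now applies with all norms taken in $L_p$. □

*Remark 1* In case (R), suppose that (A3) is weakened by requiring the sets $S_\alpha(\xi)$ to be uniformly bounded only in $L_1$. This matters for models with unbounded recourse, such as simple recourse, when $r>1$.

Lemma 6 used only the $L_1$-bound. With $k=h$, it shows together with Lemma 1 that $v(\xi)$ is approached by feasible policies in a fixed ball of $L_r$. That suffices for Lemma 2. The selection satisfies $|s|\le C(\kappa+|h|)$, so it is also bounded in $L_r$. Hence, on any fixed ball of $L_r$, the same map $R_\varepsilon(\xi,\cdot)$ takes values in $S_\varepsilon(\xi)$, fixes the ε-optimal policies, and satisfies (ii) and (iii), with $L$ depending on the radius.

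## 3 Approximation by Scenario Trees

Suppose that the law of $\xi$ has no atoms and that $\xi^{\rm tr}$ has finitely many scenarios. By Lyapunov's convexity theorem, some $\mathcal F_T$-measurable variable with values $\pm1$ has mean zero on every scenario of $\xi^{\rm tr}$. Hence $D_{\rm f}^*(\xi,\xi^{\rm tr})\ge1$, and the bound (2) does not become small, however fine the tree is. Theorem 8(iii) avoids this obstacle.

Let $\zeta_2,\dots,\zeta_T\in L_r$ be independent random vectors, let $\psi_t$ be Lipschitz maps, and let $q_t$ be measurable maps with finite range. Starting from a common root, define

$$
\xi_t=\psi_t(\xi_1,\dots,\xi_{t-1},\zeta_t),\qquad\xi^{\rm tr}_t=\psi_t\big(\xi^{\rm tr}_1,\dots,\xi^{\rm tr}_{t-1},q_t(\zeta_t)\big).
$$

Denote the quantization error by $e_r=\sum_t\|\zeta_t-q_t(\zeta_t)\|_r$.

**Corollary 10** *Under the hypotheses of Theorem 8, let $\xi,\xi^{\rm tr}\in\mathcal U$ be as above. There is $L'$, independent of $\varepsilon$ and of the quantizers, such that the ε-optimal policies $R_\varepsilon(\cdot,0)$ satisfy*

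$$
\|R_\varepsilon(\xi,0)-R_\varepsilon(\xi^{\rm tr},0)\|_p\le L'e_r/\varepsilon .
$$

*Proof* The process $\xi$ is a function of $(\xi_1,\dots,\xi_t)$ and of $\zeta_{t+1},\dots,\zeta_T$, and the latter variables are independent of $\mathcal G_t$. The analogous statement holds for $\xi^{\rm tr}$. So the pair is bicausal. Induction on $t$ gives $\|\xi-\xi^{\rm tr}\|_r\le Ce_r$, with $C$ depending only on the maps $\psi_t$. Apply Theorem 8(iii) with $u=\tilde u=0$. □

Thus, as $e_r\to0$, these tree policies converge in norm to a single ε-optimal policy of the original program, at the rate of the quantization error. No uniqueness or growth condition is needed.

## 4 Sharpness of the Estimate

Let $\Omega=[0,1]$ with Lebesgue measure, $T=2$ and $X_1=\{0\}$. The second-stage decision is $(y,y')\ge0$ with $y+y'=1$. The cost is $y$ times the first component of $\xi_2\in\mathbb R^2$. With $\bar\xi_2(\omega)=(0,\omega)$, conditions (A1)–(A3) hold in case (C) for all $\delta,\alpha>0$.

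Consider the inputs $\xi_2(\omega)=(\beta(\omega),\omega)$ with $\|\beta\|_r\le\delta$. They all generate the same filtration, so $D_{\rm f}^*$ vanishes on this family.

**Proposition 11** *Let $0<\varepsilon\le\delta/4$, and consider selections of $S_\varepsilon$ on this family.*

*(a) Every selection has Lipschitz constant at least $1/(16\varepsilon)$ from $L_r$ to $L_1$.*

*(b) If $1<r<2$ and $q>r$, no selection is Lipschitz from $L_r$ to $L_q$.*

*Proof* If $|\beta|=c$ is constant, the optimality gap of $y$ is $c\,\|y-1_{\{\beta<0\}}\|_1$. For $c\ge4\varepsilon$, any ε-optimal decisions for $\beta$ and $-\beta$ are therefore at $L_1$-distance at least $1/2$. Taking $\beta=4\varepsilon$ proves (a).

For (b) we may assume $q<2$. We use the cube argument of Enflo (1969). For $\sigma\in\{\pm1\}^n$, let $\sigma^j$ be $\sigma$ with its $j$th sign reversed. Every real function $\varphi$ on the cube satisfies

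$$
\sum_\sigma|\varphi(\sigma)-\varphi(-\sigma)|^q\le\sum_\sigma\sum_{j=1}^n|\varphi(\sigma)-\varphi(\sigma^j)|^q.\tag{13}
$$

Indeed, with exponent 2 this holds for complex functions, by the Walsh expansion. Apply that case to $e^{it\varphi}$ and integrate, using the classical formula

$$
|a-a'|^q=c_q\int_0^\infty|e^{ita}-e^{ita'}|^2\,t^{-1-q}\,dt .
$$

Let $\beta_\sigma$ equal $\delta\sigma_j$ on the $j$th of $n$ equal subintervals of $[0,1]$. Let $y_\sigma$ be the decision chosen by a selection with Lipschitz constant $L$. Apply (13) to $\sigma\mapsto y_\sigma(\omega)$ and integrate over $\omega$. This gives

$$
2^{-q}\le n\,\big(2L\delta\,n^{-1/r}\big)^q .
$$

Since $q>r$, the right-hand side tends to zero as $n\to\infty$, a contradiction. □

For $1<r<2$, the sets $S_\varepsilon$ of this model satisfy (2) in $L_{r'}$ but have no Lipschitz selection in that space. So a Lipschitz parametrization does not follow from (2), and the exponent $\min\{r,r'\}$ in Theorem 8 cannot be raised in the one case where it is smaller than $r'$.

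## References

Attouch, H., Wets, R.J.-B.: Quantitative stability of variational systems: III. ε-approximate solutions. Math. Program. **61**, 197–214 (1993)

Aubin, J.-P., Frankowska, H.: Set-Valued Analysis. Birkhäuser, Boston (1990)

Backhoff-Veraguas, J., Bartl, D., Beiglböck, M., Eder, M.: Adapted Wasserstein distances and stability in mathematical finance. Finance Stoch. **24**, 601–632 (2020)

de Klerk, E., Laurent, M.: Comparison of Lasserre's measure-based bounds for polynomial optimization to bounds obtained by simulated annealing. Math. Oper. Res. **43**, 1317–1325 (2018)

Enflo, P.: On the nonexistence of uniform homeomorphisms between $L_p$-spaces. Ark. Mat. **8**, 103–105 (1969)

Heitsch, H., Römisch, W.: Stability and scenario trees for multistage stochastic programs. In: Infanger, G. (ed.) Stochastic Programming, Chapter 7. Springer, New York (2011)

Heitsch, H., Römisch, W., Strugarek, C.: Stability of multistage stochastic programs. SIAM J. Optim. **17**, 511–525 (2006)

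Kalai, A.T., Vempala, S.: Simulated annealing for convex optimization. Math. Oper. Res. **31**, 253–266 (2006)

Küchler, C.: On stability of multistage stochastic programs. SIAM J. Optim. **19**, 952–968 (2008)

Landers, D., Rogge, L.: An inequality for the Hausdorff-metric of σ-fields. Ann. Probab. **14**, 724–730 (1986)

McSherry, F., Talwar, K.: Mechanism design via differential privacy. In: Proc. 48th IEEE FOCS, 94–103 (2007)

Pflug, G.Ch., Pichler, A.: A distance for multistage stochastic optimization models. SIAM J. Optim. **22**, 1–23 (2012)

Pflug, G.Ch., Pichler, A.: Approximation of multistage stochastic processes. arXiv:2611.35763 (2026)

Przesławski, K., Yost, D.: Continuity properties of selectors and Michael's theorem. Michigan Math. J. **36**, 113–134 (1989)

Reisinger, C., Zhang, Y.: Regularity and stability of feedback relaxed controls. SIAM J. Control Optim. **59**, 3118–3151 (2021)

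Rogge, L.: Uniform inequalities for conditional expectations. Ann. Probab. **2**, 486–489 (1974)

Yang, Z., Chen, Z., Xu, H.: Stability analysis of an integrated multistage stochastic programming and Markov decision process problem. arXiv:2509.22194 (2025)

Yen, N.D.: Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint. Math. Oper. Res. **20**, 695–708 (1995)
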